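# A Square-Root Law for Memoryless Augmented Gauss-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a minimizer of a twice continuously differentiable least-squares problem at which the Jacobian $J$ has full rank and the Hessian $H$ is positive definite, and let $\lambda$ range over the eigenvalues of $(J^TJ)^{-1}H$. We give a closed-form correction of the Gauss-Newton step, computed from the current and previous iterates alone. It replaces the local convergence factor $\max|1-\lambda|$ by $\max|1-\sqrt\lambda|$ whenever all $\lambda<4$. A rescaled variant converges locally at every such minimizer, however large the residual, with factor $\max|1-\lambda|/(1+\lambda)$. Neither method needs a line search, restarts, an accumulated matrix, or spectral estimates, and both are q-quadratic at zero residuals.

We also prove matching lower bounds for adaptive methods that apply one continuous, invariant formula at every iteration. If the extreme eigenvalues are multiple, no memoryless augmentation of this kind improves on $\max|1-\sqrt\lambda|$. No such method with a fixed amount of memory improves, in the worst case over a spectral interval, on the Chebyshev factor. For each interval with $1$ in its interior, a member of our memoryless family attains that factor.

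**Key words.** Nonlinear least squares, large residuals, memoryless secant methods, momentum, convergence factors, lower bounds.

## 1. Introduction

Large residuals are the standing weakness of the Gauss-Newton method. Let $F:\mathbf R^p\to\mathbf R^n$, $J=F'$, and $\phi=\frac12F^TF$. We call $x_*$ a *regular minimizer* if $F$ is twice continuously differentiable near $x_*$, $\nabla\phi(x_*)=0$, $J_*=J(x_*)$ has full column rank, and $\nabla^2\phi(x_*)$ is positive definite. Let $\Lambda$ be the spectrum of $(J_*^TJ_*)^{-1}\nabla^2\phi(x_*)$, and put

$$\mu=\min\Lambda,\qquad L=\max\Lambda,\qquad \kappa=L/\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

We call $q$ the Chebyshev factor. The Gauss-Newton factor is $\max_\Lambda|1-\lambda|$, so that method is slow when $\mu$ is small and unstable when $L>2$.

The established remedy, as in Dennis, Gay and Welsch (1981), is to accumulate an approximation to the neglected part of the Hessian. Al-Baali and Fletcher (1985) and Dennis, Sheng and Vu (1985) considered a cheaper one: correct the current Gauss-Newton model with the latest secant pair, and then discard the correction. Dennis, Sheng and Vu experimented with several secant equations, but their theorem gives only the Gauss-Newton bound under Gauss-Newton hypotheses. This leaves the question of how much a memoryless correction can achieve.

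We answer it as follows. When $L<4$, adding a suitable multiple of the previous step to the Gauss-Newton step gives the factor $\max_\Lambda|1-\sqrt\lambda|$. This is the best possible factor for a continuous memoryless augmentation, as defined in Section 4, on every problem whose extreme eigenvalues are multiple. If the Gauss-Newton step may also be rescaled, the same construction gives local convergence at every regular minimizer. The mechanism is that, on the linearized problem, a scalar recomputed from scratch at each iteration is nondecreasing. The iterates therefore retain spectral information that the algorithm never stores.

Square-root rates are known by other means. The heavy-ball method of Polyak (1964) needs $\mu$ and $L$. Conjugate gradient acceleration of the Gauss-Newton method, Ruhe (1979), uses line searches. The method of Goujaud, Taylor and Dieuleveut (2022) for quadratics needs the optimal value. Adaptive Chebyshev iterations, Hageman and Young (1981), carry eigenvalue estimates from step to step. So does the method of Cavalcanti, Lessard and Wilson (2025), whose analysis assumes an upper bound on $L$ and gives local acceleration up to a constant factor in $\kappa$.

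Among methods that use only recent iterates, Anderson acceleration improves the factor of a symmetric contraction; see Garner, Lerman and Zhang (2023). The two-point method of Barzilai and Borwein (1988) converges without contractivity, but its worst-case factor is no better than $(\kappa-1)/(\kappa+1)$; see Li and Sun (2021) and Yang and Yuan (2026).

The classical lower bound of Nemirovsky and Yudin (1983) applies only while the iteration count is below the dimension. Asymptotic lower bounds for methods with constant coefficients are due to Arjevani, Shalev-Shwartz and Shamir (2016) and to Ugrinovskii, Petersen and Shames (2023). Linear lower bounds are also known for particular adaptive methods, as in Powell (1976) and Li, Jiang and Hong (2026). Our bounds apply to a whole class of adaptive methods, including limited-memory BFGS, on fixed problems of finite dimension.

Section 2 defines a one-parameter family of steps. Section 3 determines their local convergence factors. Section 4 proves the lower bounds, and Section 5 records what the results leave open.

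## 2. The Augmented Step

We use the $l_2$ norm, and $N(x_*;\epsilon)$ is the closed ball of radius $\epsilon$ about $x_*$. Let $x_c$ and $x_-\ne x_c$ be the current and previous iterates, and set

$$s=x_c-x_-,\qquad g=J_c^TF_c,\qquad s^{GN}=-(J_c^TJ_c)^{-1}g,$$

$$z=(J_c-J_-)^TF_c,\qquad y=J_c^TJ_cs+z. \tag{2.1}$$

Thus $y$ is the structured secant vector of Dennis, Gay and Welsch (1981). If $g=0$, the iteration stops and all later iterates are taken to equal $x_c$. Otherwise define

$$\gamma=\|J_cs^{GN}\|,\qquad \sigma=\sqrt{s^Ty},\qquad a=-\frac{y^Ts^{GN}}{\gamma\sigma},\qquad c=\frac{s^Tg}{\gamma\sigma},\qquad d=a-c=-\frac{z^Ts^{GN}}{\gamma\sigma}. \tag{2.2}$$

A fixed real number $\eta$ selects a member of the family. Put

$$\delta(t)=\frac{t}{1-\eta^2t^2},\qquad \omega(t)=\frac{1-(1-\eta)^2t^2}{1-\eta^2t^2}.$$

The next iterate is defined by

$$h=\eta^2a-(1-\eta)^2c,\qquad \tau=\frac{d}{1+\sqrt{1+dh}}, \tag{2.3}$$

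$$x_+=x_c+\frac{s^{GN}+\delta(\tau)\,(\gamma/\sigma)\,s}{\omega(\tau)+\delta(\tau)^2}. \tag{2.4}$$

An iteration needs one evaluation of $F$ and $J$ and one Gauss-Newton solve. The remaining work is the computation of $z$ and a few products.

Two members are especially simple. For $\eta=0$,

$$x_+=x_c+s^{GN}-\frac{z^Ts^{GN}}{s^Ty\,\bigl(1+\sqrt{1-cd}\,\bigr)}\,s, \tag{2.5}$$

and for $\eta=\frac12$,

$$x_+=x_c+\frac{1}{1+d^2/4}\left(s^{GN}-\frac{z^Ts^{GN}}{2\,s^Ty}\,s\right). \tag{2.6}$$

The idea for (2.5) comes from a detail of Dennis, Sheng and Vu (1985). Their analysis concerns the BFGS model, but the algorithm in their Section 4 solves a linear least-squares problem with a rank-one modification of $J_c$ and an unmodified residual. When the trust region is inactive, this gives $s^{GN}$ plus a multiple of $s$. For $p=1$, it amounts to using the geometric mean of the Gauss-Newton and secant curvatures. With $y$ as in (2.1), formula (2.5) agrees with that step for $p=1$, and in general differs from it for $p>1$.

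To interpret the family, let $\bar t=1/\max\{\eta,1-\eta\}$, and for $|t|<\bar t$ define

$$u(t)=\frac{1+(1-\eta)t}{1-\eta t},\qquad l(t)=u(-t),\qquad \rho(t)=\frac{u(t)-l(t)}{u(t)+l(t)}. \tag{2.7}$$

The function $u$ is positive and $u'(t)=(1-\eta t)^{-2}$. Direct calculation gives

$$\delta=\frac{u-l}2,\qquad \omega=lu,\qquad \omega+\delta^2=\frac{(u+l)^2}4 .$$

In particular, $\delta$ and $\rho$ are odd and increasing, and $\omega$ is even and positive. For $0\le t<\bar t$, the intervals $\mathcal I(t)=[l(t)^2,u(t)^2]$ expand strictly from the point $1$. The heavy-ball parameters for $\mathcal I(t)$ are

$$\alpha(t)=\frac1{\omega+\delta^2},\qquad \beta(t)=\rho^2=\alpha\delta^2. \tag{2.8}$$

We call $\eta$ *admissible* at $x_*$ if $\Lambda\subset\mathcal I(t)$ for some $t\in[0,\bar t)$. In that case $\tau_*$ denotes the least such $t$, and $\rho_*=\rho(\tau_*)<1$.

Finally, we specify how convergence is measured. A method has *depth* $m\ge1$ if it computes $x_{k+1}$ from $x_{k-m},\dots,x_k$ by a formula independent of $k$. It is *memoryless* if $m=1$. Its *local convergence factor* $R$ is the infimum of those $r\in(0,1)$ for which there are $C,\epsilon>0$ with the following property. All starting values $x_{-m},\dots,x_0\in N(x_*;\epsilon)$, with consecutive ones distinct, give a well defined sequence satisfying

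$$\|x_k-x_*\|\le Cr^k\max_{-m\le j\le0}\|x_j-x_*\|,\qquad k\ge0. \tag{2.9}$$

If there is no such $r$, we put $R=1$. Allowing arbitrary starting values makes the factor independent of how the iterates reached the neighborhood of $x_*$.

## 3. Local Convergence

The main result of this section is Theorem 3.5. We prepare for it with four lemmas about the linearized iteration. Throughout, $x_*$ is regular and $\eta$ is admissible.

The iteration is invariant under nonsingular affine changes of $x$. We may therefore use *normal coordinates*, in which $x_*=0$ and $J_*^TJ_*=I$. Then $A=\nabla^2\phi(0)$ has spectrum $\Lambda$. The *model iteration* is (2.2)–(2.4) with

$$g=Ax,\qquad s^{GN}=-g,\qquad y=As,\qquad z=y-s,\qquad \gamma=\|g\|,$$

where $x$ is the current point. We denote its step by $\Phi_\eta(x,s)$ and set $\Phi_\eta(0,s)=0$. The step is positively homogeneous of degree one in $x$ and of degree zero in $s$.

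In the four lemmas, $C$ denotes positive constants depending only on $\eta$ and $\tau_*$. In particular, they do not depend on the dimension. Define

$$\psi(t)=a-\omega(t)c-2\delta(t)=\frac{d-2t-ht^2}{1-\eta^2t^2}. \tag{3.1}$$

**Lemma 3.1.** *In the model iteration let $x\ne0$ and $s\ne0$. Then $1+dh>0$, $|\tau|\le\tau_*$, and $\psi(\tau)=0$. For $|t|\le\tau_*$, the inequality $\psi(t)\ge0$ holds if and only if $t\le\tau$. Moreover, $|a|,|c|\le C$.*

**Proof.** Let $B=A^{1/2}$. The vectors $g/\gamma$ and $w=Bs/\sigma$ have norm one, and

$$a=(g/\gamma)^TBw,\qquad c=(g/\gamma)^TB^{-1}w.$$

This bounds $a$ and $c$.

Take any $t_1\in(\tau_*,\bar t)$. The eigenvalues of $B$ lie in $(l(t_1),u(t_1))$. The increasing function $\theta\mapsto\theta-\omega(t_1)/\theta$ maps this interval onto $(-2\delta(t_1),2\delta(t_1))$. Hence

$$|a-\omega(t_1)c|\le\|B-\omega(t_1)B^{-1}\|<2\delta(t_1),$$

which says that $\psi(-t_1)>0>\psi(t_1)$.

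The numerator in (3.1) has degree at most two. It therefore has exactly one zero $t_0$ in $(-t_1,t_1)$, and its derivative $-2(1+ht_0)$ there is negative. From $d=t_0(2+ht_0)$ we get $(1+ht_0)^2=1+dh$. Thus $1+ht_0=\sqrt{1+dh}>0$, and $t_0=\tau$. The assertion about the sign of $\psi$ follows, and letting $t_1\downarrow\tau_*$ gives $|\tau|\le\tau_*$. ∎

The next lemma is the reason for the choice (2.3). It shows that $\tau$ cannot decrease, and it bounds the departure from a heavy-ball step by the increase in $\tau$.

**Lemma 3.2.** *Let $x\ne0$, $s\ne0$, and $s_+=\Phi_\eta(x,s)$. Then*

$$C^{-1}\|x\|\le\|s_+\|\le C\|x\|. \tag{3.2}$$

*Suppose that $x_+=x+s_+\ne0$. Mark by $+$ the quantities formed from $(x_+,s_+)$, and put $\xi_+=\gamma_+/\sigma_+$. Then*

$$|\tau|\le\tau_+,\qquad \xi_+\le C,\qquad \bigl(\xi_+-|\delta(\tau)|\bigr)^2\le C(\tau_+-|\tau|). \tag{3.3}$$

**Proof.** Write $\delta=\delta(\tau)$, $\omega=\omega(\tau)$, and $v=s/\sigma$. By (2.4),

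$$(\omega+\delta^2)s_+=-g+\delta\gamma v. \tag{3.4}$$

This gives the upper bound in (3.2). Since $v^TAv=1$ and $a-\omega c=2\delta$,

$$(\delta\gamma Av+\omega g)^T(-g+\delta\gamma v)=\gamma^2(-\delta a+\delta^2-\omega+\omega\delta c)=-\gamma^2(\omega+\delta^2).$$

Therefore

$$(\delta\gamma Av+\omega g)^Ts_+=-\gamma^2, \tag{3.5}$$

and the Cauchy-Schwarz inequality gives the lower bound in (3.2).

Now eliminate $\delta\gamma v$ from (3.5) by means of (3.4). With $y_+=As_+$, the result is

$$\gamma^2+g^Ty_++\omega\,g^Ts_++(\omega+\delta^2)\,s_+^Ty_+=0.$$

Because $g_+=g+y_+$, this can be written as

$$\gamma_+^2-y_+^Tg_++\omega\,s_+^Tg_++\delta^2\sigma_+^2=0.$$

Division by $\gamma_+\sigma_+$ yields

$$a_+-\omega c_+=\xi_++\frac{\delta^2}{\xi_+}. \tag{3.6}$$

Thus $\xi_+\le C$, and

$$\psi_+(|\tau|)=\frac{(\xi_+-|\delta|)^2}{\xi_+}\ge0.$$

Lemma 3.1 now gives $|\tau|\le\tau_+$. The last inequality in (3.3) follows because $\psi_+(\tau_+)=0$ and $|\psi_+'|\le C$ on $[0,\tau_*]$. ∎

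For $0\le t\le\tau_*$, take $\alpha$ and $\beta$ from (2.8) and define

$$W_t=\bigl((1-\beta)I+\alpha A\bigr)^{-1},\qquad V_t(x,s)=s^TAW_ts+\alpha\,x^TA^2W_tx .$$

The matrices of these quadratic forms are Lipschitz continuous in $t$ with constant $C$, and

$$C^{-1}(\|x\|^2+\|s\|^2)\le V_t(x,s)\le C(\|x\|^2+\|s\|^2). \tag{3.7}$$

**Lemma 3.3.** *Let $0\le t\le\tau_*$, and let $\tilde s=\beta s-\alpha Ax$ be the heavy-ball step with parameters $\alpha(t),\beta(t)$. Then*

$$V_t(x,\tilde s)=\beta\,V_t(x-s,s)+\alpha\bigl(\|Ax\|^2-\delta(t)^2s^TAs\bigr). \tag{3.8}$$

**Proof.** For scalars $x,s,\nu$, expansion gives

$$(\beta s-\nu x)^2+\nu x^2-\beta\bigl(s^2+\nu(x-s)^2\bigr)=(1-\beta+\nu)(\nu x^2-\beta s^2).$$

Diagonalize $A$. Apply this identity to each component, with $\nu=\alpha\lambda$ for the corresponding eigenvalue $\lambda$. Multiply by $\lambda/(1-\beta+\alpha\lambda)$, sum, and use $\beta=\alpha\delta^2$. ∎

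**Lemma 3.4.** *For all $x_{-1}\ne x_0$, the model iteration is well defined and*

$$\|x_{k+1}\|\le C\left(\rho_*^2+\frac C{\sqrt k}\right)^{k/2}\|x_0\|,\qquad k\ge1. \tag{3.9}$$

**Proof.** The iteration is well defined by Lemma 3.1 and (3.2). We may assume that $x_0,\dots,x_{k+1}$ are nonzero. Put $s_j=x_{j+1}-x_j$, and give the index $j$ to the scalars formed from $(x_j,s_{j-1})$. By Lemmas 3.1 and 3.2,

$$0\le\tau_1\le\tau_2\le\dots\le\tau_{k+1}\le\tau_*.$$

For $j\ge2$ let $\Delta_j=\tau_j-\tau_{j-1}$. From (3.3) and the smoothness of $\delta$,

$$|\xi_j-\delta_j|\le|\xi_j-\delta_{j-1}|+|\delta_j-\delta_{j-1}|\le C\sqrt{\Delta_j}. \tag{3.10}$$

Let $E_j=V_{\tau_j}(x_j,s_j)$ and $\tilde s_j=\beta_js_{j-1}-\alpha_jAx_j$. The actual step is

$$s_j=\tilde s_j+\alpha_j\delta_j(\xi_j-\delta_j)s_{j-1}.$$

The vectors $s_{j-1}$, $s_j$, and $\tilde s_j$ have norms at most $C\sqrt{E_{j-1}}$. Hence, by (3.10),

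$$E_j\le V_{\tau_j}(x_j,\tilde s_j)+C\sqrt{\Delta_j}\,E_{j-1}.$$

By Lemma 3.3, (3.7), and (3.10),

$$
\begin{aligned}
V_{\tau_j}(x_j,\tilde s_j)&=\beta_jV_{\tau_j}(x_{j-1},s_{j-1})+\alpha_j(\xi_j^2-\delta_j^2)\sigma_j^2\\
&\le\rho_*^2(1+C\Delta_j)E_{j-1}+C\sqrt{\Delta_j}\,E_{j-1}.
\end{aligned}
$$

Consequently $E_j\le(\rho_*^2+C\sqrt{\Delta_j})E_{j-1}$.

Since $\sum\Delta_j\le\tau_*$, we have $\sum_{j=2}^{k+1}\sqrt{\Delta_j}\le\sqrt{k\tau_*}$. The arithmetic-geometric mean inequality gives

$$E_{k+1}\le\left(\rho_*^2+\frac C{\sqrt k}\right)^kE_1.$$

Finally, $E_1\le C\|x_0\|^2$ by (3.2), and (3.7) completes the proof. ∎

**Theorem 3.5.** *Let $x_*$ be a regular minimizer at which $\eta$ is admissible, and let $r\in(\rho_*,1)$. There are $C,\epsilon>0$ such that, for all distinct $x_{-1},x_0\in N(x_*;\epsilon)$, the iteration (2.1)–(2.4) is well defined and*

$$\|x_k-x_*\|\le Cr^k\|x_0-x_*\|,\qquad k\ge0.$$

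*Its local convergence factor is exactly $\rho_*$. If $F(x_*)=0$, the convergence is q-quadratic.*

**Proof.** We compare a fixed number of steps with the model iteration, a device used for Barzilai-Borwein methods by Dai, Hager, Schittkowski and Zhang (2006). In normal coordinates, as $x_-,x_c\to0$,

$$J_c^TJ_c=I+o(1),\qquad g=Ax_c+o(\|x_c\|),\qquad y=As+o(\|s\|).$$

The last relation follows from $z=\sum_if_i(x_c)\int_0^1\nabla^2f_i(x_-+\theta s)s\,d\theta$, where the $f_i$ are the components of $F$.

Thus, near $0$, we have $s^Ty>0$, and $g\ne0$ unless $x_c=0$. Moreover, $(a,c)$ differs by $o(1)$ from its model value, uniformly in the directions of $x_c$ and $s$. The model values form a compact set on which $1+dh>0$ and $|\tau|\le\tau_*<\bar t$. Hence $\tau$, $\delta(\tau)$, and $\omega(\tau)$ are defined and uniformly continuous near that set, and

$$x_+-x_c=\Phi_\eta(x_c,s)+o(\|x_c\|). \tag{3.11}$$

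By (3.2), there is $\Gamma\ge1$ such that $x_+\ne x_c$ and $\|x_+\|\le\Gamma\|x_c\|$ for all sufficiently small $x_-\ne x_c$ with $x_c\ne0$.

By Lemma 3.4, we can choose $N$ so that every model sequence with $\|\hat x_0\|=1$ satisfies $\|\hat x_N\|<r^N$. We claim that there is $\epsilon_1>0$ such that

$$\|x_N\|\le r^N\|x_0\|\qquad\text{for all distinct }x_{-1},x_0\in N(0;\epsilon_1). \tag{3.12}$$

Otherwise there are starting pairs tending to zero for which the inequality fails. For these pairs,

$$\Gamma^{-N}r^N\le\|x_j\|/\|x_0\|\le\Gamma^N,\qquad 0\le j\le N.$$

Pass to a subsequence along which the direction of $x_0-x_{-1}$ converges to a unit vector $\hat s_{-1}$ and $x_j/\|x_0\|\to\hat x_j\ne0$ for $0\le j\le N$. By (3.11), continuity, homogeneity, and induction on $j$,

$$\hat s_j:=\hat x_{j+1}-\hat x_j=\Phi_\eta(\hat x_j,\hat s_{j-1})\ne0.$$

So $(\hat x_j)$ is a model sequence with $\|\hat x_0\|=1$ and $\|\hat x_N\|\ge r^N$, a contradiction.

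Take $\epsilon_1$ small enough for the growth bound $\Gamma$ to hold in $N(0;\epsilon_1)$, and let $\epsilon=\Gamma^{-N}\epsilon_1$. Applying (3.12) to successive blocks of $N$ steps shows that all iterates stay in $N(0;\epsilon_1)$ and that $\|x_k\|\le(\Gamma/r)^Nr^k\|x_0\|$. Hence $R\le\rho_*$.

For the reverse inequality, suppose that $\tau_*>0$. By the minimality of $\tau_*$, the number $u(t)^2$ is an eigenvalue of $A$ for $t=\tau_*$ or for $t=-\tau_*$. Let $x$ and $s$ be nonzero multiples of a corresponding eigenvector. Then $(a,c)=\pm(u(t),1/u(t))$, with the sign of $x^Ts$. Lemma 3.1 gives $\tau=\pm t$ with the same sign, and

$$x+\Phi_\eta(x,s)=\left(1+\frac{-u(t)^2+\delta(t)u(t)}{\omega(t)+\delta(t)^2}\right)x=-\rho(t)x.$$

Start the nonlinear iteration from small multiples of such a pair. By (3.11), the rescaled iterates converge to this model sequence for each fixed $k$. Thus (2.9) cannot hold with $r<\rho_*$.

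Finally, if $F(x_*)=0$, then $\|z\|=O(\|x_c\|\,\|s\|)$, and so $|\tau|\le|d|=O(\|x_c\|)$. Formula (2.4) gives $x_+=x_c+s^{GN}+O(\|x_c\|^2)$. At a zero residual $x_c+s^{GN}=O(\|x_c\|^2)$, which proves the last assertion. ∎

**Corollary 3.6.** *At a regular minimizer, the methods with $\eta=0,\frac12,1$ have the local convergence factors in Table 1, under the conditions listed there. If $\mu<1<L$, then the method with*

$$2\eta=\frac1{1-\sqrt\mu}-\frac1{\sqrt L-1} \tag{3.13}$$

*has local convergence factor $q$.*

Table 1: Local convergence factors

| Method | Condition | Factor |
|---|---|---|
| Gauss-Newton | $L<2$ | $\max_\Lambda\lvert1-\lambda\rvert$ |
| $\eta=0$, formula (2.5) | $L<4$ | $\max_\Lambda\lvert1-\sqrt\lambda\rvert$ |
| $\eta=\frac12$, formula (2.6) | none | $\max_\Lambda\lvert1-\lambda\rvert/(1+\lambda)$ |
| $\eta=1$ | $\mu>\frac14$ | $\max_\Lambda\lvert1-1/\sqrt\lambda\rvert$ |

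**Proof.** For $\eta=0$ we have $l=1-t$, $u=1+t$, and $\rho=t$. For $\eta=1$ we have $l=1/(1+t)$, $u=1/(1-t)$, and $\rho=t$. In both cases $\bar t=1$. For $\eta=\frac12$ we have $l=1/u$ and $\rho=(u^2-1)/(u^2+1)$, and $u\to\infty$ as $t\to\bar t$. This gives the table.

In general, $1/(1-l)=1/t+\eta$ and $1/(u-1)=1/t-\eta$. Given (3.13), define $t$ by $2/t=1/(1-\sqrt\mu)+1/(\sqrt L-1)$. Then $1/t+\eta>1$ and $1/t-\eta>0$, so $t<\bar t$. Moreover $\mathcal I(t)=[\mu,L]$, and hence $\rho_*=q$. ∎

For example, suppose that the neglected term $\sum_i f_i\nabla^2f_i$ is positive semidefinite at $x_*$. Then $\mu\ge1$, and $\eta=1$ gives the factor $1-1/\sqrt L$ however large that term is. If the term is negative semidefinite, then $\eta=0$ gives $1-\sqrt\mu$ in place of $1-\mu$.

## 4. Lower Bounds

We now show that these factors cannot be improved by any other continuous choice of coefficients. We continue to use normal coordinates. A *window* is a matrix $X=[x_0,\dots,x_m]$, with steps $s_j=x_{j+1}-x_j$ for $0\le j<m$. Let $\mathcal D$ be the set of windows whose steps are all nonzero.

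A *continuous rule* for $A$ is a continuous map $\Phi:\mathcal D\to\mathbf R^p$ with the following properties.

- **(R1)** $\Phi(X)\in\operatorname{span}\{s_0,\dots,s_{m-1},Ax_0,\dots,Ax_m\}$.
- **(R2)** $\Phi(tQX)=tQ\Phi(X)$ for $t>0$ and every orthogonal $Q$ commuting with $A$.
- **(R3)** For some $K$, $\ \|\Phi(X)\|\le K\|X\|$ and $\|x_m\|\le K\bigl(\|\Phi(X)\|+\sum_j\|s_j\|\bigr)$.

The next iterate is $x_m+\Phi(X)$. The second inequality in (R3) excludes stagnation away from the solution. The coefficients in (R1) need not be continuous, and they may even depend on $A$ and on the solution. We call the rule an *augmentation* if

$$\Phi(X)+Ax_m\in\operatorname{span}\{s_j,As_j:0\le j<m\},$$

that is, if it corrects the Gauss-Newton step by a combination of secant vectors.

A method of depth $m$ is *continuous at $x_*$* if its step is $\Phi(X)+o(\|X\|)$ as $X\to0$ in $\mathcal D$, for some continuous rule $\Phi$. It is a *continuous augmentation* if $\Phi$ is an augmentation.

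By (3.2) and (3.11), our methods are continuous when $\eta$ is admissible, and (2.5) is a continuous augmentation. So are the BFGS and DFP iterations of Dennis, Sheng and Vu for each of their three secant equations, whether their weight $\alpha_c$ tends to zero or is fixed in $[0,1]$. The Barzilai-Borwein and limited-memory BFGS methods, preconditioned by $J_c^TJ_c$ and with unit steps, are continuous as well. In each of these secant examples the limiting step is $-H(X)Ax_m$, with $H(X)$ continuous, bounded, and uniformly positive definite, which gives (R3).

A *characteristic family* is a family of real monic polynomials $\chi_\lambda$ of degree $m+1$, depending affinely on $\lambda\in\mathbf R$, with $\chi_0(1)=0$. It is *normalized* if $\chi_\lambda(1)=\lambda$. Such families describe methods with constant coefficients.

The next lemma shows that adapting the coefficients continuously gains nothing in the worst case. Its proof borrows the fixed-point approach to the Perron-Frobenius theorem.

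**Lemma 4.1.** *Let $\Phi$ be a continuous rule of depth $m$. Let $\Lambda_0$ be a nonempty set of eigenvalues of $A$, each of multiplicity at least $m+1$. Define*

$$\underline\varrho=\inf_\chi\ \max\{|\zeta|:\chi_\lambda(\zeta)=0,\ \lambda\in\Lambda_0\},$$

*where the infimum is over all characteristic families, or over the normalized ones if $\Phi$ is an augmentation. If $\underline\varrho>0$, then $\Phi$ generates an infinite sequence*

$$x_k=\varrho^kQ^kx_0,\qquad x_0\ne0,\qquad \varrho\ge\underline\varrho, \tag{4.1}$$

*with all windows in $\mathcal D$ and $Q$ orthogonal. The sequence lies in a $Q$-invariant space that is the sum of one $(m+1)$-dimensional space of eigenvectors for each $\lambda\in\Lambda_0$.*

**Proof.** For each $\lambda\in\Lambda_0$ choose $m+1$ orthonormal eigenvectors. Let $\mathcal E$ be the span of all these vectors and let $n_0=\dim\mathcal E$. In this basis, a window with columns in $\mathcal E$ consists of square blocks $X_\lambda$. By (R1), the shifted window

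$$X^+=[x_1,\dots,x_m,x_m+\Phi(X)]$$

also has its columns in $\mathcal E$.

Let $\Sigma=\operatorname{diag}(\Sigma_\lambda)$ be positive definite, with blocks of order $m+1$ and trace one. Associate with it the window $X_\lambda=\Sigma_\lambda^{1/2}$. Its columns are independent, so it belongs to $\mathcal D$. Define

$$T(\Sigma)=\operatorname{diag}\bigl((X_\lambda^+)^TX_\lambda^+\bigr).$$

The map $T$ is continuous, and (R3) gives a bound $\operatorname{tr}T(\Sigma)\le K_1$.

For $0<\epsilon<1$, the map

$$\Sigma\mapsto\frac{T(\Sigma)+\epsilon I}{\operatorname{tr}(T(\Sigma)+\epsilon I)}$$

takes the nonempty compact convex set of such matrices with $\Sigma\succeq\epsilon I/(K_1+n_0)$ into itself. Brouwer's theorem gives a matrix $\Sigma$ and a number $\varrho_\epsilon>0$ with

$$T(\Sigma)+\epsilon I=\varrho_\epsilon^2\Sigma,\qquad \varrho_\epsilon^2\le K_1+n_0. \tag{4.2}$$

At the corresponding window, choose any representation $\Phi(X)=\sum_{j<m}b_js_j-\sum_{j\le m}e_jAx_j$. For an augmentation, choose it with $\sum e_j=1$. Then

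$$\chi_\lambda(\zeta)=(\zeta-1)\Bigl(\zeta^m-\sum_{j<m}b_j\zeta^j\Bigr)+\lambda\sum_{j\le m}e_j\zeta^j$$

is a family of the required kind, and $X_\lambda^+=X_\lambda Z_\lambda$, where $Z_\lambda$ is the companion matrix of $\chi_\lambda$. Equation (4.2) becomes

$$Z_\lambda^T\Sigma_\lambda Z_\lambda+\epsilon I=\varrho_\epsilon^2\Sigma_\lambda.$$

If $Z_\lambda w=\zeta w$ with $w\ne0$, then $(\varrho_\epsilon^2-|\zeta|^2)\,w^*\Sigma_\lambda w=\epsilon\|w\|^2$. So $|\zeta|<\varrho_\epsilon$, and therefore $\varrho_\epsilon\ge\underline\varrho$.

Let $\epsilon\to0$ along a sequence for which $\varrho_\epsilon$, the windows, and their images under $\Phi$ all converge. Call the limits $\varrho$, $X$, and $s_m$. Then $\varrho\ge\underline\varrho>0$, and $X$ has Frobenius norm one. By (4.2), the window $X^+=[x_1,\dots,x_m,x_m+s_m]$ satisfies

$$(X_\lambda^+)^TX_\lambda^+=\varrho^2X_\lambda^TX_\lambda.$$

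Hence $X_\lambda^+=\varrho Q_\lambda X_\lambda$ with $Q_\lambda$ orthogonal. Assemble these blocks, together with the identity on $\mathcal E^\perp$, into an orthogonal matrix $Q$. It commutes with $A$, and $X^+=\varrho QX$.

In particular, $s_{j+1}=\varrho Qs_j$ for $0\le j<m$. If one of $s_0,\dots,s_m$ vanished, all would vanish. The second inequality in (R3), passed to the limit, would then give $x_m=0$ and hence $X=0$, which is false. Thus $X\in\mathcal D$, and $s_m=\Phi(X)$ by continuity. Now (R2) gives (4.1). ∎

It remains to estimate $\underline\varrho$. For $\mu<L$ and $N\ge1$, let

$$\Lambda_N=\left\{\frac{L+\mu}2+\frac{L-\mu}2\cos\frac{i\pi}N:0\le i\le N\right\}.$$

Part (a) below is the argument of Arjevani, Shalev-Shwartz and Shamir (2016). Part (b) is a version for finite spectra of the constant-coefficient bound of Ugrinovskii, Petersen and Shames (2023).

**Lemma 4.2.** *Let $\chi$ be a characteristic family.*

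*(a) If $\chi$ is normalized, $\lambda>0$, and the zeros of $\chi_\lambda$ have modulus at most $\varrho$, then $\varrho\ge|1-\lambda^{1/(m+1)}|$.*

*(b) If the zeros of $\chi_\lambda$ have modulus at most $\varrho$ for all $\lambda\in\Lambda_N$, then $\varrho\ge\bigl(2/(m+1)\bigr)^{1/N}q$.*

**Proof.** Let $\zeta_i(\lambda)$ be the zeros. In (a), $\lambda=\prod_i|1-\zeta_i|$ lies between $\max\{0,1-\varrho\}^{m+1}$ and $(1+\varrho)^{m+1}$, which gives the assertion.

In (b), we may assume that $\varrho<1$. The function

$$G(\lambda)=\prod_i\bigl(1-\zeta_i(\lambda)^N\bigr)=\pm\prod_{w^N=1}\chi_\lambda(w)$$

is a real polynomial of degree at most $N$, and $G(0)=0$. On $\Lambda_N$, the factors of the first product are positive or occur in conjugate pairs. So $G$ lies there between $G_-=(1-\varrho^N)^{m+1}$ and $G_+=(1+\varrho^N)^{m+1}$.

The polynomial $1-2G/(G_++G_-)$ therefore equals $1$ at zero, and its modulus on $\Lambda_N$ is at most

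$$\frac{G_+-G_-}{G_++G_-}=\tanh\bigl((m+1)\operatorname{artanh}\varrho^N\bigr).$$

By Lagrange interpolation, a polynomial of degree at most $N$ that is bounded by one on $\Lambda_N$ is bounded at zero by the Chebyshev value

$$T_N\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)=\frac{q^N+q^{-N}}2=\frac1{\tanh(2\operatorname{artanh}q^N)}.$$

Hence $(m+1)\operatorname{artanh}\varrho^N\ge2\operatorname{artanh}q^N$. The concavity of $\tanh$ on $[0,\infty)$ gives $\varrho^N\ge2q^N/(m+1)$. ∎

**Theorem 4.3.** *Let a method of depth $m$ be continuous at a regular minimizer, with rule $\Phi$ and local convergence factor $R$.*

*(a) If the method is a memoryless augmentation and $\lambda$ is a multiple eigenvalue of $A$, then*

$$R\ge\min\{1,\ |1-\sqrt\lambda|\}.$$

*The inequality is strict if $\lambda<4$, $\lambda\ne1$, and $\Phi(X)=-H(X)Ax_1$ for matrices satisfying the exact secant equation $H(X)As_0=s_0$.*

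*(b) If $\mu<L$ and every point of $\Lambda_N$ is an eigenvalue of multiplicity at least $m+1$, then*

$$R\ge\Bigl(\frac2{m+1}\Bigr)^{1/N}q.$$

*In particular, $R\ge q$ if the method is memoryless and $\mu$ and $L$ are multiple eigenvalues.*

**Proof.** Suppose that $\Phi$ generates (4.1). Start the method from $t$ times the initial window. As $t\downarrow0$, each iterate divided by $t$ converges to the corresponding term of (4.1), by continuity and induction. Thus (2.9) forces $r\ge\varrho$, and $R\ge\min\{1,\varrho\}$. Lemmas 4.1 and 4.2 now give both inequalities, the case $\lambda=1$ of (a) being trivial.

For the strict inequality, take $\Lambda_0=\{\lambda\}$. The sequence (4.1) then lies in a plane $\mathcal E$ on which $A=\lambda I$. If $x_0$ and $x_1$ were dependent, $x_1$ would be a multiple of $s_0$, and the secant equation would give $x_2=0$. So they are independent, and $Q\ne\pm I$ on $\mathcal E$.

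Since $\Phi$ is an augmentation, $x_2=(1-\lambda)x_1+b(x_1-x_0)$ for some $b$. The characteristic polynomial of $\varrho Q$ on $\mathcal E$ is therefore $\zeta^2-(1-\lambda+b)\zeta+b$. Its value at $1$ is $\lambda$, and its zeros are distinct and have modulus $\varrho$. Hence $(1-\varrho)^2<\lambda<(1+\varrho)^2$, which gives $\varrho>|1-\sqrt\lambda|$. As $|1-\sqrt\lambda|<1$, the assertion follows. ∎

The multiplicity hypotheses are easily met. Taking $m+1$ uncoupled copies of any problem multiplies all multiplicities by $m+1$ and leaves $\Lambda$ unchanged. Also, every positive definite $A$ occurs at $x_*=0$ for

$$F(x)=\bigl(x,\ 1+\tfrac12x^T(A-I)x\bigr). \tag{4.3}$$

For $0<\mu<L$, define the *worst-case factor* of a method on $[\mu,L]$ as the supremum of $R$ over all regular minimizers, in all dimensions, whose spectrum lies in that interval.

**Corollary 4.4.** *Consider methods that are continuous at all these minimizers.*

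*(a) If $L<4$, the least worst-case factor of a memoryless augmentation is $\max\{|1-\sqrt\mu|,|1-\sqrt L|\}$. The single formula (2.5) attains it for all such intervals. If $L\ge4$, the worst-case factor of every memoryless augmentation is $1$.*

*(b) Every method of fixed depth has worst-case factor at least $q$. If $\mu<1<L$, the memoryless method given by (3.13) attains this value.*

**Proof.** For (a), apply Theorem 4.3(a) to (4.3) with $A=\operatorname{diag}(\mu,\mu,L,L)$. For (b), let $A$ have the points of $\Lambda_N$ as eigenvalues of multiplicity $m+1$, apply Theorem 4.3(b), and let $N\to\infty$. The upper bounds follow from Theorem 3.5 and Corollary 3.6, since $\rho_*$ does not increase when the spectrum shrinks. ∎

## 5. Concluding Remarks

Theorem 4.3(a) supports the decision of Dennis, Sheng and Vu to look beyond the usual secant equation. A continuous memoryless augmentation that satisfies that equation exactly cannot have the optimal factor. Theorem 4.3(b), with $N=1$, shows that a continuous method of depth $m$ already has a positive convergence factor on a problem with $2m+2$ variables.

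The lower bounds concern the worst starting values, and they use multiple eigenvalues. They do not cover methods that switch models discontinuously or count iterations. Some such restriction is necessary, since the restarted conjugate gradient method is $p$-step quadratically convergent on sufficiently smooth problems; see Cohen (1972).

The upper bounds are local and asymptotic. We have not optimized the constant in (3.9), and we report no numerical experiments. The choices $\eta=0,\frac12,1$ need no spectral information, but attaining $q$ through (3.13) needs one number describing the spectrum. Whether a single continuous memoryless formula has factor at most $q$ at every regular minimizer remains open.

## References

1. M. Al-Baali and R. Fletcher (1985), "Variational methods for non-linear least-squares", *J. Oper. Res. Soc.* 36, pp. 405–421.
2. Y. Arjevani, S. Shalev-Shwartz and O. Shamir (2016), "On lower and upper bounds in smooth and strongly convex optimization", *J. Mach. Learn. Res.* 17; arXiv:1503.06833.
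3. J. Barzilai and J. M. Borwein (1988), "Two-point step size gradient methods", *IMA J. Numer. Anal.* 8, pp. 141–148.
4. J. V. Cavalcanti, L. Lessard and A. C. Wilson (2025), "Adaptive acceleration without strong convexity priors or restarts", arXiv:2506.13033.
5. A. I. Cohen (1972), "Rate of convergence of several conjugate gradient algorithms", *SIAM J. Numer. Anal.* 9, pp. 248–259.
6. Y.-H. Dai, W. W. Hager, K. Schittkowski and H. Zhang (2006), "The cyclic Barzilai-Borwein method for unconstrained optimization", *IMA J. Numer. Anal.* 26, pp. 604–627.
7. J. E. Dennis Jr., D. M. Gay and R. E. Welsch (1981), "An adaptive nonlinear least-squares algorithm", *ACM Trans. Math. Software* 7, pp. 348–368.
8. J. E. Dennis Jr., Sheng Songbai and P. A. Vu (1985), "A memoryless augmented Gauss-Newton method for nonlinear least-squares problems", Technical Report 85-1, Rice University.
9. C. Garner, G. Lerman and T. Zhang (2023), "Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations", arXiv:2311.02490.
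10. B. Goujaud, A. Taylor and A. Dieuleveut (2022), "Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes", arXiv:2210.06367.
11. L. A. Hageman and D. M. Young (1981), *Applied Iterative Methods*, Academic Press, New York.
12. D. Li, X. Jiang and M. Hong (2026), "Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$", arXiv:2607.21579.
13. D. Li and R. Sun (2021), "On a faster R-linear convergence rate of the Barzilai-Borwein method", arXiv:2101.00205.
14. A. S. Nemirovsky and D. B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
15. B. T. Polyak (1964), "Some methods of speeding up the convergence of iteration methods", *USSR Comput. Math. Math. Phys.* 4(5), pp. 1–17.
16. M. J. D. Powell (1976), "Some convergence properties of the conjugate gradient method", *Math. Programming* 11, pp. 42–49.
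17. A. Ruhe (1979), "Accelerated Gauss-Newton algorithms for nonlinear least squares problems", *BIT* 19, pp. 356–367.
18. V. Ugrinovskii, I. R. Petersen and I. Shames (2023), "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions", *Automatica* 155.
19. S. Yang and Y.-X. Yuan (2026), "The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces", arXiv:2608.07839.
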